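# Data-Fitters Who Link Unrelated Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent chooses her prior to maximize a likelihood that she can evaluate only through constrained updates. She faces $n$ independent copies of a finite inference problem with a known, strictly positive likelihood. Her joint prior is unrestricted, but her update must be a product of beliefs from a given compact set. For every such set, her misfit per problem converges to the convex envelope of the single-problem misfit, and she behaves as if she mixed over single-problem models. Whenever the envelope is strictly lower, she invents correlations among the problems and reacts to irrelevant data. This occurs in some environment if and only if the set is not convex. If the envelope is zero and the single-problem misfit is not, her total misfit is $\frac12\ln n+O(\ln\ln n)$. If, in addition, the true prior is identified, she learns it correctly on almost every small group of problems, yet her updates remain noisy and overconfident.

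## 1 Introduction

We consider an agent who draws inferences about many unrelated matters and who cannot apply Bayes' rule. She knows this, and she looks for the model that best explains her data given the updates she can perform. Will her model treat the matters as unrelated?

Think of a loan officer who reviews $n$ applications each month. File $x_i$ is a noisy signal of applicant $i$'s type $z_i$, which consists of competence and honesty. The two traits are correlated, while distinct applicants are independent. The officer can only hold beliefs in which an applicant's traits are assessed separately. She has records from many months and fits a prior over the monthly profile $(z_1,\dots,z_n)$.

Samuelson and Steiner (2024) supply the criterion for such a choice. Their agent selects her model and her updates together, minimizing a Kullback-Leibler divergence that we call her misfit. They identify constraints under which the resulting model is simple, and in one example the agent ignores a correlation present in her data. They also observe that an agent with a non-convex constraint would gain from randomizing over her updates, and they ask whether mixing is a useful account of heterogeneous reasoning.

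We show that mixing arises without any randomizing device once the agent faces many problems. It comes with a departure from simplicity. The officer, who cannot process the real correlation between two traits of one applicant, comes to believe in correlations among strangers.

Section 2 describes the setting. Each problem is finite, with a strictly positive likelihood. The friction is an arbitrary compact set of beliefs that the agent can hold about one problem. Her update is a product of such beliefs, and her joint prior is unrestricted.

Section 3 solves the problem for every such friction. Let $v(\rho)$ be the least misfit in a single problem whose data have distribution $\rho$, and let $\check v$ be the convex envelope of $v$. If the true distribution is $q_0$, the least misfit in $n$ problems satisfies

$$n\,\check v(q_0)\le V_n\le n\,\check v(q_0)+\tfrac12\ln n+C .$$

We also characterize the limiting behavior of nearly optimal agents. They act as if the data came from several populations, each with its own optimally fitted model.

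Section 4 shows that when $\check v(q_0)<v(q_0)$, every optimal prior contains an amount of correlation proportional to $n$. Moreover, all but $O(\ln n)$ of the agent's beliefs depend on data from other problems. Convex frictions are the only ones that never have this effect.

Section 5 treats the case $\check v(q_0)=0<v(q_0)$. It covers any well-specified agent who is able to hold degenerate beliefs but unable to fit a single problem perfectly. Here $V_n=\frac12\ln n+O(\ln\ln n)$, and the leading term depends neither on the friction nor on the environment. The good fit does not bring good beliefs. When the true prior is identified, the agent behaves like a Bayesian who has seen an additional signal that does not exist. Her beliefs can be much less accurate than if she had fitted each problem separately. Section 6 discusses earlier work.

## 2 The Linking Problem

### 2.1 A Single Problem

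The observable variable $x$ and the latent variable $z$ lie in finite sets $X$ and $Z$. The agent takes the likelihood $\ell(x\mid z)>0$ as given. The true process $q_0\in\Delta(X)$ has full support. For a prior $\mu\in\Delta(Z)$, denote the predicted distribution of data and the Bayesian update by

$$\rho_\mu(x)=\sum_z\mu(z)\ell(x\mid z),\qquad \mu^x(z)=\frac{\mu(z)\ell(x\mid z)}{\rho_\mu(x)} .$$

The agent's update must lie in a nonempty compact set $\mathcal B\subseteq\Delta(Z)$. For example, $z$ may be a vector and $\mathcal B$ the set of beliefs that factorize according to a directed acyclic graph (DAG). The empty graph gives correlation neglect. Alternatively, $\mathcal B$ may contain the beliefs that entertain at most two hypotheses, or a finite list of stereotypes.

A *model* is a triple $s=(\rho,\mu,(b_x)_x)$ in $S=\Delta(X)\times\Delta(Z)\times\mathcal B^X$. It specifies a distribution of data, a prior and an updating rule. Its misfit is

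$$c(s)=\mathrm{KL}\big(\rho(x)b_x(z)\,\big\|\,\mu(z)\ell(x\mid z)\big).$$

Let $v(\rho)$ be the minimum of $c$ over $\mu$ and $(b_x)_x$. Then $v(q_0)$ is the value of the model-fitting problem of Samuelson and Steiner, with an unconstrained margin and an updating constraint that is separable across $x$. This minimum and those below are attained, by compactness and lower semicontinuity.

### 2.2 Many Problems

The agent now observes $\mathbf x=(x_1,\dots,x_n)$, drawn from $q_0(\mathbf x)=\prod_iq_0(x_i)$. Her likelihood is $\ell(\mathbf x\mid\mathbf z)=\prod_i\ell(x_i\mid z_i)$. A *strategy* consists of a prior $p\in\Delta(Z^n)$ and, for each $\mathbf x$, a product update

$$r(\mathbf x)=r_1(\mathbf x)\otimes\dots\otimes r_n(\mathbf x),\qquad r_i(\mathbf x)\in\mathcal B .$$

Write $r(\mathbf z\mid\mathbf x)$ for the probability that $r(\mathbf x)$ assigns to $\mathbf z$, and let $q(\mathbf x,\mathbf z)=q_0(\mathbf x)r(\mathbf z\mid\mathbf x)$. The agent solves

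$$V_n=\min_{p,\,r}\ \mathrm{KL}\big(q(\mathbf x,\mathbf z)\,\big\|\,p(\mathbf z)\ell(\mathbf x\mid\mathbf z)\big).\tag{1}$$

Fitting each problem separately yields $n\,v(q_0)$.

By the chain rule, the objective in (1) equals

$$\mathrm{KL}\big(q(\mathbf z)\,\|\,p(\mathbf z)\big)+\mathrm E\,\mathrm{KL}\big(q(\mathbf x\mid\mathbf z)\,\|\,\ell(\mathbf x\mid\mathbf z)\big).\tag{2}$$

An optimal prior therefore satisfies $p(\mathbf z)=q(\mathbf z)$, which is the rational-expectations property of Samuelson and Steiner.

The agent's *behavior in problem $i$* is the distribution of $(x_i,r_i(\mathbf x))$ on $X\times\mathcal B$. Her *aggregate behavior* is the average of these $n$ distributions. Spaces of distributions carry the weak topology.

### 2.3 Mixtures of Models

A *mixture* is a distribution $\alpha\in\Delta(S)$ that satisfies $\int\rho\,d\alpha=q_0$. It divides the data into populations and assigns a prior and an updating rule to each. Its misfit is $c(\alpha)=\int c\,d\alpha$. Its behavior is the distribution of $(x,b_x)$ when $s$ is drawn from $\alpha$ and then $x$ is drawn from $\rho$. Minimizing first over priors and rules shows that

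$$\min_\alpha c(\alpha)=\check v(q_0),$$

where $\check v$ is the largest convex function below $v$. Let $\mathcal O$ be the set of behaviors of the mixtures that attain this minimum. This set is convex and compact.

## 3 Endogenous Mixing

We begin with the loan officer.

**Example 1** (two stories). The type is $z=(z^1,z^2)\in\{-1,1\}^2$, with true distribution $\mu_0(z)=(1+\kappa z^1z^2)/4$ for some $\kappa\in(0,1)$. The file reports each trait correctly with probability $(1+t)/2$, where $t\in(0,1)$, and the two errors are independent. The set $\mathcal B$ consists of the product beliefs.

The officer can apply Bayes' rule only to product priors, and none of these explains her data. Hence $v(q_0)>0$. However, $\mu_0$ is the average of two product priors. Under the optimistic story each trait has mean $\sqrt\kappa$, and under the pessimistic story each has mean $-\sqrt\kappa$. Hence $\check v(q_0)=0$.

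It would not help her to believe that each applicant's story is drawn independently, since that belief is $\mu_0$ again. Suppose instead that she regards only a sparse list of assignments of stories to applicants as possible. She reads all the files, selects the listed assignment that explains them best, and applies Bayes' rule within each story. If the list has the right length, she fits the data almost perfectly. ▲

**Theorem 1** (convexification). *Let $X$ and $Z$ be finite, $\ell$ and $q_0$ strictly positive, and $\mathcal B$ nonempty and compact.*

*(i) There is a constant $C$, depending only on $q_0$, such that for all $n$,*

$$n\,\check v(q_0)\le V_n\le n\,\check v(q_0)+\tfrac12\ln n+C .$$

*(ii) Consider strategies with misfit $n\,\check v(q_0)+o(n)$. For every neighborhood of $\mathcal O$, the share of problems in which behavior lies in that neighborhood tends to one.*

*(iii) Conversely, every element of $\mathcal O$ is the limit of the aggregate behaviors of strategies with misfit $n\,\check v(q_0)+O(\ln n)$.*

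The limiting aggregate behaviors of nearly optimal agents are thus exactly the elements of $\mathcal O$. The agent's strategy is deterministic, but an analyst who examines one problem at a time sees her mixing over models. The theorem does not assume that she is well specified.

The next two subsections pass from strategies to mixtures and back.

### 3.1 From Strategies to Mixtures

**Lemma 1** (representation). *For every strategy there are mixtures $\alpha_1,\dots,\alpha_n$ such that the behavior of $\alpha_i$ is the agent's behavior in problem $i$, and her misfit equals*

$$\sum_ic(\alpha_i)+\mathrm{KL}\big(q(\mathbf z)\,\|\,p(\mathbf z)\big).$$

*Proof.* Draw $(\mathbf x,\mathbf z)$ from $q$ and let $w_i=(z_1,\dots,z_{i-1},x_{i+1},\dots,x_n)$. Construct a random model as follows. Let $\rho$ and $\mu$ be the conditional distributions of $x_i$ and $z_i$ given $w_i$. For each $x$, draw $b_x$ from the conditional distribution of $r_i(\mathbf x)$ given $w_i$ and $x_i=x$, choosing arbitrarily if $\rho(x)=0$. Let $\alpha_i$ be the distribution of this model. Then $\int\rho\,d\alpha_i=q_0$, and $\alpha_i$ has the required behavior.

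Conditional on $\mathbf x$ and $z_1,\dots,z_{i-1}$, the variable $z_i$ has distribution $r_i(\mathbf x)$. With $\mathrm H$ denoting entropy, it follows that

$$-\mathrm E\sum_zr_i(z\mid\mathbf x)\ln\mu(z)=-\mathrm E\ln\mu(z_i)=\mathrm H(z_i\mid w_i).$$

Therefore

$$c(\alpha_i)=\mathrm H(z_i\mid w_i)-\mathrm H(x_i\mid w_i)-\mathrm H(z_i\mid\mathbf x)-\mathrm E\ln\ell(x_i\mid z_i).$$

The difference of the first two entropies is $\mathrm H(z_{\le i},x_{>i})-\mathrm H(z_{<i},x_{\ge i})$, which telescopes when summed over $i$. Thus

$$\sum_ic(\alpha_i)=\mathrm H(\mathbf z)-\mathrm H(\mathbf x)-\mathrm H(\mathbf z\mid\mathbf x)-\mathrm E\ln\ell(\mathbf x\mid\mathbf z),$$

and this is the second term of (2). □

### 3.2 From Mixtures to Strategies

We construct the list of Example 1 at random, using the Poisson representation of Li and El Gamal (2018).

**Lemma 2** (implementation). *Let $\alpha$ be a mixture with $c(\alpha)<\infty$. For each $n$ there is a random strategy with expected misfit at most $n\,c(\alpha)+\frac12\ln n+C$, where $C$ depends only on $q_0$. Its aggregate behavior converges in probability to the behavior of $\alpha$.*

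*Proof.* Let $(T_k,\mathbf s^k)_{k\ge1}$ be a Poisson process on $(0,\infty)\times S^n$ with intensity $dt\otimes\alpha^{\otimes n}$, independent of $\mathbf x$. For a profile $\mathbf s$ of models with data distributions $\rho_1,\dots,\rho_n$, define

$$W(\mathbf s,\mathbf x)=\prod_i\frac{\rho_i(x_i)}{q_0(x_i)} .$$

This integrates to one against $\alpha^{\otimes n}$. Let $K=K(\mathbf x)$ minimize $T_k/W(\mathbf s^k,\mathbf x)$, and let $\xi$ be the minimum.

Fix $\mathbf x$. By the mapping theorem, the points $(T_k/W(\mathbf s^k,\mathbf x),\mathbf s^k)$ with $W>0$ form a Poisson process with intensity $dt\otimes W(\cdot,\mathbf x)\alpha^{\otimes n}$. Consequently, when $\mathbf x$ is drawn from $q_0$, the pairs $(s_i^K,x_i)$ are independent with common distribution $\alpha(ds)\rho(x)$. The variable $\xi$ is a standard exponential, independent of these pairs.

It follows that $\ln T_K=\ln\xi+\ln W(\mathbf s^K,\mathbf x)$ has a variance $\tau^2$ satisfying

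$$0<\tau^2\le\operatorname{Var}(\ln\xi)+n\max_\rho\sum_x\rho(x)\ln^2\frac{\rho(x)}{q_0(x)} .$$

Let $\varphi$ be the density of the lognormal variable whose logarithm has the same mean and variance as $\ln T_K$. Since $\mathrm E\ln\xi\le0$,

$$-\mathrm E\ln\varphi(T_K)=\mathrm E\ln T_K+\tfrac12\ln(2\pi e\tau^2)\le\mathrm E\ln W(\mathbf s^K,\mathbf x)+\tfrac12\ln n+C.\tag{3}$$

Put $N=\sum_k\varphi(T_k)$, so that $\mathrm EN=1$. Define the strategy by

$$p=\frac1N\sum_k\varphi(T_k)\,\mu^k_1\otimes\dots\otimes\mu^k_n,\qquad r_i(\mathbf x)=b^K_{i,x_i},$$

where $\mu_i^k$ and $(b^k_{i,x})_x$ are the prior and the rule of $s_i^k$. Bounding $p$ below by its $K$th term shows that the expected misfit is at most

$$n\,c(\alpha)-\mathrm E\ln W(\mathbf s^K,\mathbf x)-\mathrm E\ln\varphi(T_K)+\mathrm E\ln N .$$

The first claim follows from (3) and $\ln N\le N-1$.

Finally, let $f$ be continuous on $X\times\mathcal B$. By the law of large numbers, $\frac1n\sum_if(x_i,r_i(\mathbf x))$ converges in mean to the integral of $f$ against the behavior of $\alpha$. So does its conditional expectation given the Poisson process, which is the integral of $f$ against the aggregate behavior. □

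### 3.3 Proof of Theorem 1

Every mixture has misfit at least $\check v(q_0)$, so Lemma 1 gives the lower bound in (i). Lemma 2, applied to an optimal mixture, gives the upper bound.

For (ii), fix a neighborhood of $\mathcal O$. The set of mixtures is compact, misfit is lower semicontinuous on it, and behavior is continuous. Hence there is an $\eta>0$ such that every mixture with behavior outside the neighborhood has misfit at least $\check v(q_0)+\eta$. By Lemma 1, only $o(n)$ of the $\alpha_i$ can be of this kind.

For (iii), apply Lemma 2 to an optimal mixture with the desired behavior. The excess of the misfit over $n\,\check v(q_0)$ is nonnegative by (i). By Markov's inequality, it is at most $\ln n+2C$ with probability at least one half. Choose realizations in this event whose aggregate behaviors converge to the target. □

**Remark 1.** Since $C$ depends only on $q_0$, part (i) extends to an agent who also selects a pair $(\ell,\mathcal B)$, common to all problems, from a menu before she sees $\mathbf x$. One replaces $\check v(q_0)$ by its infimum over the menu. This allows for an unknown positive likelihood. It also allows for any recognition DAG in which $x$ has no parent, such as $x\to z^1\to z^2$. The menu then specifies the conditional distributions of the nodes that are not children of $x$. ■

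**Remark 2.** Linking can be strictly worse than replacing $\mathcal B$ by its convex hull. Let $z$ be binary and uniform, let $\mathcal B=\{\frac14,\frac34\}$, and let $x$ be slightly informative. All Bayesian updates of the true prior lie in the convex hull of $\mathcal B$. Yet no prior has all its updates in $\mathcal B$, so $\check v(q_0)>0$. ■

## 4 Invented Correlation

Let $g=v(q_0)-\check v(q_0)$. If $g=0$, Theorem 1 shows that fitting each problem separately is exactly optimal for every $n$. Otherwise, both the prior and the updates must link the problems once $n$ is large. Let $p_i$ be the $i$th marginal of $p$.

**Proposition 1** (linking is necessary). *If $g>0$, every solution of (1) satisfies*

$$\mathrm{KL}(p\,\|\,p_1\otimes\dots\otimes p_n)\ge ng-\tfrac12\ln n-C .$$

*Moreover, $r_i(\mathbf x)$ is a function of $x_i$ alone in at most $(\frac12\ln n+C)/g$ problems.*

*Proof.* Since $p(\mathbf z)=q(\mathbf z)$, replacing $p$ by the product of its marginals raises the misfit by exactly the displayed divergence. Under a product prior the objective separates across problems, so it is at least $n\,v(q_0)$. Theorem 1(i) gives the first claim.

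If $r_i$ depends only on $x_i$, all models in the mixture $\alpha_i$ of Lemma 1 can be given the same rule. Joint convexity of the divergence then implies $c(\alpha_i)\ge v(q_0)$. Each such problem thus contributes at least $g$ to $V_n-n\,\check v(q_0)$. □

The next result identifies the frictions that are responsible. Its proof is in the Appendix.

**Proposition 2** (convex frictions). *Fix a finite $Z$ and a nonempty compact $\mathcal B\subseteq\Delta(Z)$. Then $g=0$ for every finite $X$ and all strictly positive $\ell$ and $q_0$ if and only if $\mathcal B$ is convex.*

Degenerate beliefs factorize according to every DAG, and their convex hull is the whole simplex. Thus every DAG over the latent variables that restricts beliefs at all leads the agent to invent correlations in some environment.

## 5 The Well-Specified Agent

Call a prior $\mu$ *tractable* if $\mu^x\in\mathcal B$ for all $x$. A model has zero misfit exactly when $\mu$ is tractable, $\rho=\rho_\mu$ and $b_x=\mu^x$ for all $x$. Hence $\check v(q_0)=0$ if and only if $q_0=\rho_{\mu_0}$ for some average $\mu_0$ of tractable priors. If $\mathcal B$ contains the degenerate beliefs, every prior is such an average.

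### 5.1 The Price of a Friction

**Theorem 2** (half-log law). *In the setting of Theorem 1, suppose that $\check v(q_0)=0<v(q_0)$. There is a constant $C$, depending on $\ell$, $q_0$ and $\mathcal B$, such that for all $n\ge3$,*

$$\tfrac12\ln n-7\ln\ln n-C\le V_n\le\tfrac12\ln n+C .$$

To leading order, an agent who is denied only a small neighborhood of one correct update loses as much as an agent who must always be certain. In either case, bringing the misfit per problem down to $\varepsilon$ requires linking $(1+o(1))\frac1{2\varepsilon}\ln\frac1\varepsilon$ problems as $\varepsilon\to0$.

The proof is in the Appendix. To see the idea, note that each update $r(\mathbf x)$ is the Bayesian update of some product prior, which we may think of as the story that the agent tells at $\mathbf x$. We show that if her fit is good, this story barely changes when $\mathbf z$ and $\mathbf x$ are repeatedly resampled from $q$. We can therefore fix the story before the data are drawn.

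A good fit then confines the log-likelihood ratio between the story and the truth to a short interval determined by the story and $\mathbf z$. Under $\ell$, however, this log-likelihood ratio fluctuates on the scale $\sqrt n$. The data thus fall in an event to which the agent's likelihood gives probability at most about $1/\sqrt n$.

### 5.2 Good Fit and Poor Beliefs

Suppose that the true types are drawn independently from $\mu_0$ and generate the data through $\ell$. Score a belief $b$ by the quadratic loss $|b-e_z|^2$, where $e_z$ is the point mass on the true type and $|\cdot|$ is the Euclidean norm.

**Proposition 3** (overconfidence). *Suppose that $\mu\mapsto\rho_\mu$ is one-to-one, and that $\mu_0$ is an average of tractable priors but is not itself tractable.*

*(i) Fix $k$. The marginal of an optimal prior on a uniformly drawn set of $k$ problems converges in probability to $\mu_0^{\otimes k}$.*

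*(ii) Every behavior in $\mathcal O$ satisfies $\mathrm E[b\mid x]=\mu_0^x$ and*

$$\sigma:=\mathrm E|b-\mu_0^x|^2\ge\mathrm E\min_{b'\in\mathcal B}|b'-\mu_0^x|^2>0 .$$

*Under this behavior, the agent's actual expected loss exceeds that of a Bayesian who knows $\mu_0$ by $\sigma$. The loss she anticipates falls short of the Bayesian's by $\sigma$.*

*Proof.* (i) Draw $\lfloor n/k\rfloor$ disjoint blocks of size $k$ at random. Divergence from a product distribution is superadditive over blocks. By (2) and convexity, $V_n$ is therefore at least the sum, over blocks, of the divergence of $q_0^{\otimes k}$ from the distribution of data that $p$ predicts for the block. Since $V_n=O(\ln n)$, this divergence tends to zero in mean for a random block. The linear map induced by $\ell$ is one-to-one, hence so is its $k$th tensor power, and the claim follows.

(ii) An optimal mixture is a distribution over tractable priors with mean $\mu_0$, each updated by Bayes' rule. Hence

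$$q_0(x)\,\mathrm E[b(z)\mid x]=\int\rho_\mu(x)\mu^x(z)\,d\alpha=\mu_0(z)\ell(x\mid z).$$

The bound on $\sigma$ holds because $b\in\mathcal B$ and $\mu_0$ is not tractable. Other problems carry no information about the true type, so its distribution given $(x,b)$ is $\mu_0^x$. The actual loss is therefore $1-\mathrm E|\mu_0^x|^2+\sigma$. The anticipated loss is $1-\mathrm E|b|^2=1-\mathrm E|\mu_0^x|^2-\sigma$. □

In the limit, the agent's beliefs are distributed like those of a Bayesian who observes $x$ and is also told from which tractable population the type was drawn. No such signal exists. She reads it into the data of unrelated problems.

**Example 2** (linking hurts). Return to Example 1, fix $t$, and let $\kappa$ be small. Under $\mu_0^x$, the covariance of the traits is

$$\frac{\kappa(1-t^2)^2}{(1+\kappa t^2x^1x^2)^2}\ge\frac{\kappa(1-t^2)^2}4 .$$

Consider any behavior in $\mathcal O$. The beliefs $b$ are products with conditional mean $\mu_0^x$, so this covariance equals that of $\mathrm E_bz^1$ and $\mathrm E_bz^2$ given $x$. It is at most half the sum of their conditional variances, and hence at most $2\,\mathrm E[\,|b-\mu_0^x|^2\mid x]$ by Bessel's inequality. Thus $\sigma\ge\kappa(1-t^2)^2/8$.

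An officer who fits each problem separately has misfit at most $\kappa^2$, since the uniform prior is tractable. By Pinsker's inequality and identification, her prior and her updates are within $O(\kappa)$ of the correct ones. Her excess loss is $O(\kappa^2)$. Linking removes the misfit per problem, but it raises the excess loss from second order in $\kappa$ to at least first order. ▲

## 6 Literature

The objective, its foundation in large samples and the rational-expectations property are due to Samuelson and Steiner (2024). They use concavification, in the sense of Aumann and Maschler (1995) and Kamenica and Gentzkow (2011), under the assumption that constraints are posterior separable. In Theorem 1, the envelope arises from the number of problems and requires no structure on $\mathcal B$ beyond compactness. Their simplicity results concern different constraints and are consistent with ours. In machine learning, Turner and Sahani (2011) document that variational fitting can bias parameters toward values at which the approximation is tight.

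Linking independent problems relaxes incentive constraints in Jackson and Sonnenschein (2007). It relaxes communication constraints in Gossner, Hernández and Neyman (2006) and in Le Treust and Tomala (2019). The last of these is the closest economic antecedent, since it combines coding with concavification. There, a sender links problems to make better use of a channel. Here, the links are part of one agent's view of the world, and they are false.

The connection between variational inference and data compression is well known (Hinton and Zemel, 1994; Alemi et al., 2018). If $\mathcal B$ contains only the degenerate beliefs, (1) is a quantization problem with distortion $-\ln\ell$, and the limit in Theorem 1(i) is a form of Shannon's (1959) theorem. The term $\frac12\ln n$ is familiar in that setting. Zhang, Yang and Wei (1997) obtain it for lossy source coding. Sriramu and Wagner (2024) and Flamich, Sriramu and Wagner (2025) obtain it for the simulation of non-singular channels. Our upper bound adapts this work. It combines the construction of Li and El Gamal (2018) with the observation, made by Sriramu and Wagner, that the length of a codeword varies only on the scale $\sqrt n$.

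The lower bounds in those papers concern a reconstruction that is a function of the data, once common randomness is fixed. Our agent may stay uncertain about every coordinate, and her objective credits her with the entropy of her beliefs. Lemma 1 and Theorem 2 allow for this, with an arbitrary set of feasible beliefs. The telescoping step in Lemma 1 is the sum identity of Csiszár and Körner (1978), and Geng and Nair (2014) use related arguments to factorize envelopes. The resampling argument for Theorem 2 can be read as an approximate form of the double Markov lemma (Csiszár and Körner, 2011).

## 7 Discussion

Whether an updating friction simplifies the agent's model depends on how many problems the model may span. Under a convex friction, the answer for one problem is the answer for many. Under a non-convex friction, the agent can prefer an elaborate and false theory because it leaves her with easy inferences. In the setting of Proposition 3, that theory passes almost every check involving a few problems at a time.

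Three limits of the analysis should be noted. First, we restrict the beliefs the agent can hold, but we do not charge her for storing her prior or searching through it. If she can link only $k$ problems, our bounds apply with $k$ in place of $n$. Second, we do not treat constraints on $q(z)$ or $q(x\mid z)$, which Samuelson and Steiner also consider. Third, we have not shown that the coefficient $\frac12$ is sharp when $\check v(q_0)>0$, nor determined which element of $\mathcal O$ exact optimizers select when there are several.

## A Proofs

### A.1 Proof of Proposition 2

If $\mathcal B$ is convex, so is the set of distributions of the form $\rho(x)b_x(z)$. Joint convexity of the divergence then makes $v$ convex.

Conversely, suppose that $g=0$ in every environment. Let $X=Z$, $M=|Z|$ and

$$\ell(x\mid z)=\frac{1-\varepsilon}M+\varepsilon\mathbb 1_{x=z} .$$

Extend the formula $\rho_\theta=(1-\varepsilon)/M+\varepsilon\theta$ to all $\theta\in\mathbb R^Z$ whose coordinates sum to one. Balls and gradients below are taken within this hyperplane. On any fixed ball, $\rho_\theta$ is a strictly positive distribution for small $\varepsilon$. Define

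$$\gamma_x(\mu)=\min_{b\in\mathcal B}\mathrm{KL}(b\,\|\,\mu^x),\qquad f(\theta,\mu)=\frac{\mathrm{KL}(\rho_\theta\,\|\,\rho_\mu)}{M\varepsilon^2}+\frac{\sum_x\rho_\theta(x)\gamma_x(\mu)}{M\varepsilon^2}.$$

By the chain rule, $F(\theta):=\min_\mu f(\theta,\mu)$ equals $v(\rho_\theta)/(M\varepsilon^2)$. By hypothesis, it is convex on the ball.

A Taylor expansion shows that the first term of $f$ is $\frac12|\theta-\mu|^2+O(\varepsilon)$, with gradient $\theta-\mu+O(\varepsilon)$ in $\theta$. These estimates are uniform over the ball and over $\mu$. For $b\in\mathcal B$,

$$\gamma_x(b)\le\mathrm{KL}(b\,\|\,b^x)=\ln\mathrm E_b\,\ell(x\mid\cdot)-\mathrm E_b\ln\ell(x\mid\cdot)=O(\varepsilon^2),$$

with a constant that depends only on $M$.

Fix a convex combination $\bar b$ of points $b\in\mathcal B$. Averaging the inequalities $F(\theta)\le f(\theta,b)$ gives

$$0\le F(\theta)\le\tfrac12|\theta-\bar b|^2+C_1\tag{4}$$

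on any fixed ball once $\varepsilon$ is small, where $C_1$ depends only on $M$.

Fix $\eta>0$ and minimize $\frac{1+\eta}2|\theta-\bar b|^2-F(\theta)$ over a closed ball around $\bar b$ of radius greater than $\sqrt{2C_1/\eta}$. By (4), a minimizer $\theta$ satisfies $|\theta-\bar b|\le\sqrt{2C_1/\eta}$, so it is interior.

Let $\mu$ attain $F(\theta)$. Then (4) implies $\gamma_x(\mu)=O(\varepsilon^2)$ for every $x$. By Pinsker's inequality and $|\mu^x-\mu|=O(\varepsilon)$, the prior $\mu$ is within $O(\varepsilon)$ of $\mathcal B$. The same bound on $\gamma_x(\mu)$ shows that the second term of $f(\cdot,\mu)$ has gradient $O(\varepsilon)$.

The smooth function $f(\cdot,\mu)$ touches the convex function $F$ from above at $\theta$. Hence $F$ is differentiable there, with the same gradient. The first-order condition reads

$$(1+\eta)(\theta-\bar b)=\theta-\mu+O(\varepsilon),$$

so that $|\mu-\bar b|\le\sqrt{2C_1\eta}+O(\varepsilon)$. Letting $\varepsilon\to0$ and then $\eta\to0$ shows that $\bar b\in\mathcal B$. □

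### A.2 Preliminaries for Theorem 2

Let $a=\min_{x,z}\ell(x\mid z)$ and $L=\ln n$. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line.

On $\Delta(Z)$, let $d(\mu,\mu')=|\sqrt\mu-\sqrt{\mu'}|$ be the Hellinger distance. For product distributions $A$ and $B$ on $Z^n$, let $d(A,B)^2=\sum_id(A_i,B_i)^2$. The notation $\rho_\mu$ and $\mu^x$ extends to product priors coordinate by coordinate.

The Bayes map $\mu\mapsto\mu^x$ is a bijection. On square roots, it multiplies each coordinate by a number in $[\sqrt a,1]$ and then normalizes. Hence the map and its inverse are Lipschitz for $d$ with constant $2/\sqrt a$. Each of them multiplies every probability by at least $a$.

**Lemma 3.** *Let $n\ge3$, let $A$ and $B$ be product distributions on $Z^n$, and let $\nu$ be any distribution on $Z^n$.*

*(i) $d(A,B)^2\le\mathrm{KL}(\nu\|A)+\mathrm{KL}(\nu\|B)$.*

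*(ii) If $B_i(z)\ge n^{-2}$ for all $i$ and $z$, then $\mathrm{KL}(\nu\|B)\le CL\,[\mathrm{KL}(\nu\|A)+d(A,B)^2]$.*

*Proof.* Write $d_i=d(A_i,B_i)$. By Jensen's inequality, the right side of (i) is at least

$$-2\ln\sum_{\mathbf z}\sqrt{A(\mathbf z)B(\mathbf z)}=-2\sum_i\ln(1-d_i^2/2)\ge\sum_id_i^2 .$$

For (ii), we use the inequality

$$y^{-2/L}\le1+\tfrac2L(1-y)+C(1-y)^2\qquad\text{for }y\ge1/n .$$

For $y\ge\frac12$ it follows from Taylor's theorem. For smaller $y$ it holds because the left side is at most $e^2$. Apply it to $y=\sqrt{B_i/A_i}$ on the support of $A_i$. Since $\mathrm E_{A_i}(1-y)=d_i^2/2$ and $\mathrm E_{A_i}(1-y)^2\le d_i^2$, we obtain

$$\ln\mathrm E_A(A/B)^{1/L}\le C\,d(A,B)^2 .$$

We may assume that $\mathrm{KL}(\nu\|A)$ is finite. The variational inequality $\mathrm E_\nu f\le\mathrm{KL}(\nu\|A)+\ln\mathrm E_Ae^f$ then gives

$$\mathrm E_\nu\ln(A/B)\le L\,[\mathrm{KL}(\nu\|A)+C\,d(A,B)^2].$$

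Adding $\mathrm{KL}(\nu\|A)$ to both sides proves (ii). □

We use three further standard facts. For distributions $P$ and $P'$ and an event $\mathcal E$,

$$\mathrm E_P\Big|\ln\frac P{P'}\Big|\le\mathrm{KL}(P\|P')+1,\tag{5}$$

$$\mathrm{KL}(P\|P')\ge P(\mathcal E)\ln\frac1{P'(\mathcal E)}-\ln2 .\tag{6}$$

The third is the Kolmogorov-Rogozin inequality (Rogozin, 1961). Let $Q(\xi;\lambda)$ be the largest probability with which $\xi$ falls in a closed interval of length $\lambda$. There is a universal constant $C$ such that, for independent real random variables $\xi_i$ and $0<\lambda\le\Lambda$,

$$Q\Big(\sum_i\xi_i;\Lambda\Big)\le\frac{C\,\Lambda}{\lambda\sqrt{\sum_i\big(1-Q(\xi_i;\lambda)\big)}} .\tag{7}$$

### A.3 Proof of Theorem 2

The upper bound is Theorem 1(i). It suffices to prove the lower bound for large $n$.

*Step 1: smoothing.* Take an optimal strategy and mix each $r_i(\mathbf x)$ with the uniform distribution, giving the latter weight $1/n$. From now on, $r$ and $q$ refer to the smoothed updates. Since $d^2$ is at most the $\ell_1$ distance,

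$$\sum_id(r_i(\mathbf x),\mathcal B)^2\le2 .\tag{8}$$

Define

$$D=\mathrm E\,\mathrm{KL}\big(q(\mathbf x\mid\mathbf z)\,\|\,\ell(\mathbf x\mid\mathbf z)\big)=-\mathrm H(\mathbf x\mid\mathbf z)-\mathrm E\ln\ell(\mathbf x\mid\mathbf z).$$

Smoothing garbles $\mathbf z$, so it cannot lower $\mathrm H(\mathbf x\mid\mathbf z)$. It changes at most one coordinate of $\mathbf z$ in expectation. Hence

$$D\le V_n+\ln(1/a)\le CL .\tag{9}$$

Let $m(\mathbf x)$ be the product prior whose Bayesian update at $\mathbf x$ is $r(\mathbf x)$. In each coordinate, every update $m(\mathbf x)^{\mathbf x'}$ has probabilities at least $a^2/(n|Z|)\ge n^{-2}$. Any such update, including $r(\mathbf x)$, can therefore serve as $B$ in Lemma 3(ii).

*Step 2: one resampling.* Draw $\mathbf z$ from $q$, and draw $\mathbf x$ and $\mathbf x'$ independently from $q(\cdot\mid\mathbf z)$. Call the joint distribution $J$. Its divergence from $q(\mathbf x,\mathbf z)\ell(\mathbf x'\mid\mathbf z)$ is $D$. Under the latter distribution, the conditional distribution of $\mathbf z$ given $(\mathbf x,\mathbf x')$ is $m(\mathbf x)^{\mathbf x,\mathbf x'}$, the update of $m(\mathbf x)$ on both observations. The chain rule gives

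$$\mathrm E\,\mathrm{KL}\big(J(\mathbf z\mid\mathbf x,\mathbf x')\,\big\|\,m(\mathbf x)^{\mathbf x,\mathbf x'}\big)\le D .$$

Since $J$ is symmetric in $\mathbf x$ and $\mathbf x'$ and Bayesian updates commute, the same bound holds with $m(\mathbf x')$ in place of $m(\mathbf x)$. Lemma 3(i) and the Lipschitz property of the inverse Bayes maps yield

$$\mathrm E\,d\big(m(\mathbf x),m(\mathbf x')\big)^2\le CD .\tag{10}$$

*Step 3: fixing the story.* Let $k=\lceil a^{-1}\ln(n/a)\rceil$, so that $(1-a)^k\le a/n$. Let $P$ be the distribution of the Markov chain

$$\mathbf x^0,\ \mathbf z^0,\ \mathbf x^1,\ \dots,\ \mathbf z^k,\ \mathbf x^{k+1},$$

in which $\mathbf x^0\sim q_0$, $\mathbf z^j\sim r(\mathbf x^j)$ and $\mathbf x^{j+1}\sim q(\cdot\mid\mathbf z^j)$. Each triple $(\mathbf x^j,\mathbf z^j,\mathbf x^{j+1})$ has distribution $J$. Expectations below are under $P$.

Put $\mu=m(\mathbf x^0)$. By (9), (10) and Minkowski's inequality, $\mathrm E\,d(m(\mathbf x^j),\mu)^2\le Cj^2D\le CL^3$. Applying the Bayes map at $\mathbf x^j$ gives

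$$\mathrm E\,d\big(r(\mathbf x^j),\mu^{\mathbf x^j}\big)^2\le CL^3\qquad\text{for }j\le k+1 .\tag{11}$$

Let $R$ be the distribution of the chain that starts in the same way but keeps $\mu$ fixed, so that $\mathbf z^j\sim\mu^{\mathbf x^j}$ and $\mathbf x^{j+1}\sim\ell(\cdot\mid\mathbf z^j)$. By the chain rule, (11) and Lemma 3(ii) with $\nu=A=r(\mathbf x^j)$,

$$\mathrm{KL}(P\|R)=\sum_{j=0}^k\Big[\mathrm E\,\mathrm{KL}\big(r(\mathbf x^j)\,\|\,\mu^{\mathbf x^j}\big)+D\Big]\le CL^5 .$$

Under $R$ and given $\mathbf x^0$, the coordinates $(x_i^j)_j$ are independent Markov chains. Chain $i$ has transition probabilities at least $a$ and stationary distribution $\rho_{\mu_i}\ge a$. After $k$ steps, it is within $(1-a)^k\le a/n$ of stationarity in total variation. The distribution of $x_i^k$ is thus pointwise at most $(1+1/n)\rho_{\mu_i}$. Multiplying over $i$ and taking the last two transitions gives

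$$R(\mathbf z^k,\mathbf x^{k+1}\mid\mathbf x^0)\le e\,\mu(\mathbf z^k)\,\ell(\mathbf x^{k+1}\mid\mathbf z^k).$$

Rename $(\mathbf x^0,\mathbf z^k,\mathbf x^{k+1})$ as $(\mathbf u,\mathbf z,\mathbf x)$, and let $P$ now denote the distribution of this triple. The last two displays and data processing give

$$\mathrm E\,\mathrm{KL}\big(P(\mathbf z,\mathbf x\mid\mathbf u)\,\big\|\,\mu(\mathbf z)\ell(\mathbf x\mid\mathbf z)\big)\le CL^5 .\tag{12}$$

Note that $\mu$ is a function of $\mathbf u$, that $(\mathbf x,\mathbf z)$ has distribution $q$, and that $P(\mathbf x\mid\mathbf u,\mathbf z)=q(\mathbf x\mid\mathbf z)$.

*Step 4: an event that is likely under $P$.* Let $\nu$ be the conditional distribution of $\mathbf z$ given $(\mathbf u,\mathbf x)$. By (12) and the chain rule, $\mathrm E\,\mathrm{KL}(\nu\|\mu^{\mathbf x})\le CL^5$. By (11) and Lemma 3(ii), $\mathrm E\,\mathrm{KL}(\nu\|r(\mathbf x))\le CL^6$. Define

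$$h=\sum_i\ln\frac{\rho_{\mu_i}(x_i)}{q_0(x_i)}-\ln\frac{\mu(\mathbf z)}{q(\mathbf z)},\qquad Y=\sum_id(\mu_i^{x_i},\mathcal B)^2 .$$

The identities $\rho_\mu(\mathbf x)\mu^{\mathbf x}(\mathbf z)=\mu(\mathbf z)\ell(\mathbf x\mid\mathbf z)$ and $q_0(\mathbf x)r(\mathbf z\mid\mathbf x)=q(\mathbf z)q(\mathbf x\mid\mathbf z)$ imply

$$h=\ln\frac{\nu(\mathbf z)}{\mu^{\mathbf x}(\mathbf z)}-\ln\frac{\nu(\mathbf z)}{r(\mathbf z\mid\mathbf x)}-\ln\frac{q(\mathbf x\mid\mathbf z)}{\ell(\mathbf x\mid\mathbf z)} .$$

Applying (5) to each term gives $\mathrm E|h|\le CL^6$. From (8) and (11), $\mathrm EY\le CL^3$. By Markov's inequality, there is a constant $C_2$ such that the event

$$\mathcal E=\{|h|\le C_2L^7\ \text{ and }\ Y\le C_2L^7\}$$

has $P(\mathcal E)\ge1-1/L$.

*Step 5: the event is unlikely under $\ell$.* Let $P'$ give $(\mathbf u,\mathbf z)$ the same distribution as $P$ does, but draw $\mathbf x$ from $\ell(\cdot\mid\mathbf z)$. Then $\mathrm{KL}(P\|P')=D$.

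There is a $\delta>0$ such that every $\mu'\in\Delta(Z)$ has at least one of the following properties:

(a) the function $x\mapsto\ln\big(\rho_{\mu'}(x)/q_0(x)\big)$ takes two values at least $\delta$ apart;

(b) $d\big((\mu')^x,\mathcal B\big)\ge\delta$ for some $x$.

Otherwise, compactness would yield a tractable prior that predicts $q_0$, contradicting $v(q_0)>0$.

Condition on $(\mathbf u,\mathbf z)$. Under $P'$, the $x_i$ are independent, and each takes every value with probability at least $a$.

Suppose first that at least $n/2$ of the $\mu_i$ satisfy (a). Each corresponding summand $\xi_i$ of $h$ has $Q(\xi_i;\delta/2)\le1-a$. By (7), the conditional probability of $\mathcal E$ is at most $CL^7/\sqrt n$.

Otherwise, at least $n/2$ of the $\mu_i$ satisfy (b). Then $Y/\delta^2$ is bounded below by the number of successes in at least $n/2$ independent trials, each with success probability at least $a$. By Chebyshev's inequality, the conditional probability of $\mathcal E$ is at most $C/n$ for large $n$.

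Hence $P'(\mathcal E)\le CL^7/\sqrt n$, and (6) gives

$$D\ge\Big(1-\frac1L\Big)\Big(\frac L2-7\ln L-C\Big)-\ln2\ge\frac L2-7\ln L-C .$$

The theorem follows from (9). □

## References

Alemi, A., B. Poole, I. Fischer, J. Dillon, R. Saurous, and K. Murphy (2018). Fixing a broken ELBO. In *International Conference on Machine Learning*.

Aumann, R. and M. Maschler (1995). *Repeated Games with Incomplete Information*. MIT Press.

Csiszár, I. and J. Körner (1978). Broadcast channels with confidential messages. *IEEE Transactions on Information Theory 24*(3), 339–348.

Csiszár, I. and J. Körner (2011). *Information Theory: Coding Theorems for Discrete Memoryless Systems* (2nd ed.). Cambridge University Press.

Flamich, G., S. Sriramu, and A. Wagner (2025). The redundancy of non-singular channel simulation. arXiv:2501.14053.

Geng, Y. and C. Nair (2014). The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. *IEEE Transactions on Information Theory 60*(4), 2087–2104.

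Gossner, O., P. Hernández, and A. Neyman (2006). Optimal use of communication resources. *Econometrica 74*(6), 1603–1636.

Hinton, G. and R. Zemel (1994). Autoencoders, minimum description length and Helmholtz free energy. In *Advances in Neural Information Processing Systems 6*.

Jackson, M. and H. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. *Econometrica 75*(1), 241–257.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review 101*(6), 2590–2615.

Le Treust, M. and T. Tomala (2019). Persuasion with limited communication capacity. *Journal of Economic Theory 184*, 104940.

Li, C. T. and A. El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory 64*(11), 6967–6978.

Rogozin, B. (1961). An estimate for concentration functions. *Theory of Probability and Its Applications 6*(1), 94–97.

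Samuelson, L. and J. Steiner (2024). Constrained data-fitters. Working paper, June 21.

Shannon, C. (1959). Coding theorems for a discrete source with a fidelity criterion. *IRE National Convention Record 7*(4), 142–163.

Sriramu, S. and A. Wagner (2024). Optimal redundancy in exact channel synthesis. arXiv:2401.16707.

Turner, R. and M. Sahani (2011). Two problems with variational expectation maximisation for time series models. In *Bayesian Time Series Models*. Cambridge University Press.

Zhang, Z., E.-H. Yang, and V. Wei (1997). The redundancy of source coding with a fidelity criterion, part one: Known statistics. *IEEE Transactions on Information Theory 43*(1), 71–91.
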